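# Misspecification Does Not Average Out: A Converse and Sharp Rates for Dirichlet-Sinkhorn Constant Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Dirichlet-Sinkhorn Constant Averaging (DSCA) scores a symbolic expression at the mean of coefficients fitted on covariate-heterogeneous partitions. Its population excess loss is known to vanish for correct, identifiable expressions. For misspecified ones, a positive excess has been available only on the condition that the shifts of the local optima do not cancel.

We prove that they do not cancel. Consider a regular analytic expression with a free additive constant and at least one further coefficient. For almost every surrogate and all sufficiently fine stratifications, its population excess is almost surely positive if and only if it is misspecified. The usual linear surrogate suffices for expressions affine in their coefficients, and one extra surrogate feature suffices in general.

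We also determine the exact stochastic order of the empirical excess, $(1/\alpha+1/N)(\delta^2/\alpha+1/N)$, jointly in the sample size $N$, the Dirichlet concentration $\alpha$ and the size $\delta$ of the misspecification. It follows that the excess consistently separates correct from misspecified expressions exactly when $\alpha=o(N)$.

## I. Introduction

Symbolic regression (SR) searches over algebraic structures and fits the coefficients of each structure before comparing it with the others. The fitting rule therefore influences which structures survive. Billa, Guidetti, and Mandreoli [1] turned this influence into a design principle. Their method, DSCA, splits the data into $K$ parts with different covariate distributions, fits each candidate on every part, and evaluates it at the averaged coefficients.

The resulting penalty is the excess $\Delta_N$ over the centrally fitted loss, with population counterpart $\Delta$. The main theoretical result of [1] is that a correct, identifiable candidate has $\Delta=0$ and $\Delta_N=O_p(N^{-1})$. For a misspecified candidate, [1] gives $\Delta_N=\Delta+O_p(N^{-1/2})$, and $\Delta=O(\alpha^{-2})$ as $\alpha\to\infty$ with $K$ fixed.

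These bounds do not show that a wrong structure is penalized. Indeed, [1] exhibits a misspecified candidate whose local optima differ but average exactly to the pooled optimum. The bounds also treat $N$ and $\alpha$ separately, so they do not say how much heterogeneity a given sample size requires. We address both questions.

### A. Our Contributions

- **A converse theorem.** For candidates with a free additive constant, we turn the implication of [1] into an equivalence (Theorem 1). It applies to every continuous target at which the fit is regular, with no genericity assumption on the target.

- **A guarantee for any fixed stratification.** For any score without atoms and any number of strata, cancellation is confined to a nowhere dense set of targets, provided the Gram matrices of the strata are not all equal (Proposition 2).

- **Sharp joint rates.** We prove matching upper and lower bounds on $\Delta_N$ and find its limit laws as $\alpha\to\infty$ (Theorem 2). They locate the loss of selection pressure at $\alpha\asymp N$ (Corollary 1).

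Section II discusses earlier work. Section III sets out the model, Section IV states the results, and Section V concludes. Proofs and worked examples are in the Appendix.

## II. Related Work

### A. Parameter Averaging in Distributed Estimation

Averaging over homogeneous splits is well understood [2], [3]. For curved exponential families, Liu and Ihler [4] showed that the averaged and pooled estimators differ by $O_p(1/N)$, and computed the leading moments of the difference. This corresponds to the homogeneous end of Theorem 2, and our Taylor expansion is of the type used in those papers.

Under heterogeneity, the leading bias is a product of curvature differences and local gradients. This structure appears in [1] and, for federated averaging, in Mangold *et al.* [5]. Our task is to prove that the corresponding product cannot vanish identically.

### B. Reweighting and Specification Testing

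White [6] proposed detecting misspecification by comparing weighted and unweighted fits. Buja *et al.* [7] characterize well-specified regression functionals by their invariance under covariate reweighting. Such results explain when the local optima move. DSCA needs their *average* to move, and the first-order displacements always sum to zero. The same cancellation can remove the power of tests comparing mean-group and pooled estimators [8]. For Bregman losses, whose minimizer is a mean [9], the cancellation is exact.

We borrow from Bierens [10] the use of analytic exponential weights to obtain conclusions for almost every direction. His moment condition is linear in the weight. Ours is quadratic, which requires an additional argument.

### C. Random Allocations

Sinkhorn scalings of gamma matrices were considered by McCullagh [11], and Gaussian fluctuations of Sinkhorn potentials by Duan, Lyu, and Powell [12]. Jeong and Rothenhäusler [13] showed that random reweighting adds a distributional variance to the sampling variance. Each factor in our rate is a sum of this kind.

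## III. Methodology

### A. Partitioning and Averaging

Let $Y=m(X)+\varepsilon$, and let $f(x,\theta)$ be a candidate with $\theta\in\Theta\subset\mathbb R^p$. We use the loss $\frac12(y-f(x,\theta))^2$, which is half that of [1], and write $\Lambda(\theta)$ for its expectation.

A score $g(X)$, fitted on separate data and having no atoms, divides the population into $S\ge2$ equally probable quantile strata. We write $\mathbb E_s$ for expectation given stratum $s$, and $F_s=\mathbb E_sF$.

DSCA draws an $S\times K$ matrix with independent $\mathrm{Dir}(\alpha\mathbf 1_K)$ rows, where $K\ge2$, and balances it by Sinkhorn scaling. We normalize the balanced matrix $W$ to lie in

$$\mathcal W=\Big\{W:\ w_{sk}>0,\ \sum_s w_{sk}=1,\ \sum_k w_{sk}=K/S\Big\}.$$

Its $k$th column $w_k$ defines the risk $\Lambda_k(\theta)=\frac12\sum_s w_{sk}\mathbb E_s(Y-f(X,\theta))^2$. With $\theta_k^*$ minimizing $\Lambda_k$,

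$$\Delta=\Lambda\Big(\frac1K\sum_k\theta_k^*\Big)-\min_\Theta\Lambda .$$

An i.i.d. sample of size $N$, a multiple of $SK$, is sorted by score into $S$ equal strata. Each stratum is shuffled, and $n_{sk}$ of its points go to partition $k$. The integers $n_{sk}$ round $Nw_{sk}/K$ with bounded error and exact margins, as in [1]. Let $\hat\theta_k$ minimize the mean loss $L_k$ on partition $k$, and let $\hat\theta$ minimize the pooled loss $L=K^{-1}\sum_kL_k$. Then

$$\Delta_N=L(\bar\theta)-L(\hat\theta),\qquad \bar\theta=\frac1K\sum_k\hat\theta_k .$$

### B. Assumptions

Conditions A1–A3 are assumed throughout.

**A1.** $X$ has a Lebesgue density and a compact connected support $\mathcal X\subset\mathbb R^d$. The target $m$ is continuous. The noise satisfies $\mathbb E[\varepsilon\mid X]=0$, $\mathbb E\varepsilon^2<\infty$, and $\mathbb E[\varepsilon^2\mid X]>0$ almost surely.

**A2.** $\Theta$ is compact and convex, and $f$ is real analytic near $\mathcal X\times\Theta$. Moreover $p\ge2$ and $f(x,\theta)=\theta_1+f_0(x,\theta_2,\dots,\theta_p)$.

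**A3.** $\Lambda$ has a unique minimizer $\theta^*$, which is interior. With $\varphi(x)=\nabla_\theta f(x,\theta^*)$, both $H=\nabla^2\Lambda(\theta^*)$ and $G=\mathbb E\varphi\varphi^\top$ are positive definite.

The next condition is the regularity of the local optima that is also assumed in [1]. We use it only where stated.

**A4.** For every $W\in\mathcal W$, each $\Lambda_k$ has a unique minimizer, which is interior and has a positive definite Hessian.

If $f$ is affine in $\theta$, then A4 holds once $\Theta$ is large enough.

### C. The Quadratic Map Governing the Excess

Let $r=m-f(\cdot,\theta^*)$. The candidate is misspecified exactly when $r\not\equiv0$ on $\mathcal X$. Let $T=\nabla^3\Lambda(\theta^*)$, and let $T[v]$ be the symmetric matrix obtained by contracting $T$ with $v$. Define the functions of $x$

$$J=\tfrac12T[H^{-1}\varphi]-\nabla_\theta^2f(\cdot,\theta^*),\qquad M=\varphi\varphi^\top-H+rJ,\qquad \psi=rH^{-1}\varphi . \tag{1}$$

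Since $\mathbb E[r\varphi]=0$ and $H=G-\mathbb E[r\nabla_\theta^2f]$, both $M$ and $\psi$ have mean zero. For $\eta\in\mathbb R^S$, put

$$M(\eta)=\sum_s\eta_sM_s,\qquad \psi(\eta)=\sum_s\eta_s\psi_s,\qquad Q(\eta)=M(\eta)\psi(\eta).$$

These quantities are unchanged when a constant is added to every entry of $\eta$.

## IV. Results

### A. Population Behavior Under Misspecification

We first reduce positivity of the excess to a property of $Q$.

**Proposition 1 (Criterion).** *Suppose $Q\not\equiv0$, and fix $K\ge2$. There are $C,c>0$ such that, for every $\alpha>0$,*

$$\Pr(\Delta>0)>0\qquad\text{and}\qquad\Pr(\Delta>0)\ge1-Ce^{-c\alpha}.$$

*Under A4, $\Delta>0$ almost surely for every $\alpha>0$.*

Now take scores of the form $g(x)=\beta^\top\Phi(x)$. The ridge surrogate of [1] has $\Phi(x)=x$. A point of $\mathcal X$ is *exposed* if it is the unique maximizer on $\mathcal X$ of a linear function.

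**Theorem 1 (Converse).** *Suppose that one of the following holds:*

*(a) $\Phi(x)=(x,\|x\|^2)$;*

*(b) $\Phi(x)=x$ and $d=1$;*

*(c) $\Phi(x)=x$ and $f$ is affine in $\theta$, or, more generally, some exposed point $x_0$ satisfies*

$$\|H^{-1/2}\,r(x_0)J(x_0)\,H^{-1/2}\|_{\rm op}<\tfrac12. \tag{2}$$

*If the candidate is misspecified, then for Lebesgue-almost every $\beta$ there is an $S_0$ such that $Q\not\equiv0$ for all $S\ge S_0$.*

*Consequently, for almost every $\beta$, all large $S$, and all $K\ge2$ and $\alpha>0$, under A4 we have almost surely*

$$\boxed{\ \Delta=0\iff\text{the candidate is correctly specified.}\ }$$

Case (a) places no restriction on the nonlinearity of the candidate or on the size of its error. The Appendix shows by example that the additive constant, the condition $p\ge2$ and the condition $G\succ0$ cannot be dropped, and that $S_0$ must depend on the target.

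A fitted surrogate typically avoids the exceptional set of $\beta$. Suppose the noise has a conditional density and the surrogate design has full column rank. Each ridge solution is then a surjective linear image of the responses, so it has a density. This remains true when the penalty is selected from a finite grid. One stratification therefore serves any finite family of candidates covered by the theorem.

The next result applies when $S$ is fixed in advance, for example at the value $S=10$ used in [1]. Write $G_s=\mathbb E_s\varphi\varphi^\top$.

**Proposition 2 (Fixed stratification).** *Fix the candidate, the law of $X$, the score and $S\ge2$. Among continuous targets that satisfy A3 and for which $G_1,\dots,G_S$ are not all equal, those with $Q\not\equiv0$ form an open dense set in the uniform norm.*

### B. Finite-Sample Behavior

Fix the score, $S$ and $K$, and let $\alpha=\alpha_N$ vary with $N$. The responses are

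$$Y=f(X,\theta^*)+\delta_Nh(X)+\varepsilon$$

in one of two regimes.

- **Fixed misspecification.** Here $\delta_N=1$ and $h=r\not\equiv0$.
- **Vanishing misspecification.** Here $1\ge\delta_N\to0$ with $\delta_N\ge0$, and $h\not\equiv0$ is continuous with $\mathbb E[h\varphi]=0$. The assumptions and (1) refer to the limiting target $m=f(\cdot,\theta^*)$, so $r=0$, except that we set $\psi=hH^{-1}\varphi$. The choice $\delta_N=0$ gives correct specification.

In the second regime, $Q$ is the map associated with the affine candidate $\theta^\top\varphi$ and the target $h$. Theorem 1(c) thus gives $Q\not\equiv0$ for almost every linear score and all large $S$, even if $f$ is nonlinear.

To describe the limit laws, put

$$M^\sharp=M+\varepsilon J,\qquad \psi^\sharp=(r+\varepsilon)H^{-1}\varphi.$$

Let $(A',v')=S^{-1/2}(M(\xi),\psi(\xi))$ with $\xi\sim\mathcal N(0,I_S)$. Let $(A'',v'')$ be an independent centered Gaussian pair whose covariance is the average within-stratum covariance of $(M^\sharp,\psi^\sharp)$. For $0\le\kappa\le\lambda\le1$, set

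$$A=\sqrt\lambda\,A'+\sqrt{1-\lambda}\,A'',\qquad v=\sqrt\kappa\,v'+\sqrt{1-\kappa}\,v''.$$

With independent copies $(A^{(j)},v^{(j)})$ of $(A,v)$, define

$$\mathcal L_{\lambda,\kappa}=\frac1{2K^2}\Big\|\sum_{j=1}^{K-1}A^{(j)}v^{(j)}\Big\|^2_{H^{-1}},\qquad \|u\|_{H^{-1}}^2=u^\top H^{-1}u.$$

We write $\Delta_N\asymp_pc_N$ when $\Delta_N/c_N$ and $c_N/\Delta_N$ are both bounded in probability.

**Theorem 2 (Sharp rates).** *Suppose $Q\not\equiv0$ and $\inf_N\alpha_N>0$. Under fixed misspecification, assume also that A4 holds or that $\alpha_N\to\infty$. Put*

$$a^2=\frac{\delta_N^2}{\alpha_NS}+\frac KN,\qquad b^2=\frac1{\alpha_NS}+\frac KN .$$

*(i) In both regimes, $\Delta_N\asymp_pa^2b^2$.*

*(ii) If $\alpha_N\to\infty$, $1/(\alpha_NSb^2)\to\lambda$ and $\delta_N^2/(\alpha_NSa^2)\to\kappa$, then*

$$\frac{\Delta_N}{a^2b^2}\xrightarrow{d}\mathcal L_{\lambda,\kappa}.$$

*The limit is almost surely positive and has support $[0,\infty)$.*

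*(iii) Under fixed misspecification, $(\alpha S)^2\Delta\xrightarrow{d}\mathcal L_{1,1}$ as $\alpha\to\infty$.*

Part (iii) shows that the exponent in the bound $\Delta=O(\alpha^{-2})$ of [1] is attained.

### C. The Role of the Heterogeneity Level

Theorem 2 gives the following exact orders for $\Delta_N$.

| Candidate | $1\lesssim\alpha\lesssim N$ | $\alpha\gtrsim N$ |
|---|---|---|
| Correctly specified | $1/(\alpha N)$ | $1/N^2$ |
| Misspecified | $1/\alpha^2$ | $1/N^2$ |

**Corollary 1 (Selection threshold).** *Consider a finite family containing both correct and misspecified candidates, each satisfying the hypotheses of Theorem 2. There are deterministic thresholds $t_N$ such that, with probability tending to one, $\Delta_N\le t_N$ holds for exactly the correct candidates, if and only if $\alpha_N=o(N)$.*

For comparison, an error term $O_p(N^{-1/2})$ would resolve a signal of size $\alpha^{-2}$ only for $\alpha=o(N^{1/4})$. Theorem 2 also shows that a vanishing misspecification raises the order of the excess exactly when $\delta_N\gg\sqrt{\alpha_N/N}$.

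## V. Conclusions

For regular expressions with a free additive constant, exact aggregation of the local optima characterizes correct specification once the stratification is rich enough. The resulting selection pressure survives very weak heterogeneity and is lost at $\alpha\asymp N$.

Two questions remain. First, we do not know whether the feature $\|x\|^2$ can be dropped for every target when $d\ge2$ and (2) fails. Second, $S_0$ is not explicit, and bounding it in terms of the sizes of the candidate and target expressions would be useful.

## Appendix: Theoretical Analysis of the Averaging Excess

We repeatedly use the fact that a nonzero real-analytic function on a connected open set has a Lebesgue-null zero set.

*Second-order expansion.* One expansion serves both the population and the sample. It tracks gradients and Hessians on separate scales.

**Lemma 1.** *Let $R_1,\dots,R_K$ be sequences of functions converging to $\Lambda$ in $C^3(\Theta)$, up to additive constants. Put $R=K^{-1}\sum_kR_k$ and $E_k=R_k-R$. Suppose $0<a\le b\to0$ and*

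$$\nabla R(\theta^*)=O(a),\qquad\nabla E_k(\theta^*)=O(a),\qquad\nabla^2E_k(\theta^*)=O(b).$$

*Define $v_k=-H^{-1}\nabla E_k(\theta^*)$ and $A_k=\nabla^2E_k(\theta^*)+\frac12T[v_k]$. If $\vartheta_k$ minimizes $R_k$ and $\vartheta$ minimizes $R$, then*

$$R\Big(\frac1K\sum_k\vartheta_k\Big)-R(\vartheta)=\frac1{2K^2}\Big\|\sum_kA_kv_k\Big\|_{H^{-1}}^2+o(a^2b^2).$$

*The same statement holds with all limits and orders taken in probability.*

**Proof.** By A3, all the minimizers tend to $\theta^*$ and are eventually stationary points. Stationarity of $R$ gives $\vartheta-\theta^*=O(a)$. The second and third derivatives of $E_k$ tend to zero uniformly, so

$$\nabla E_k(\vartheta)=\nabla E_k(\theta^*)+o(a),\qquad\nabla^2E_k(\vartheta)=\nabla^2E_k(\theta^*)+o(a).$$

Put $d_k=\vartheta_k-\vartheta$. The equation $0=\nabla R_k(\vartheta_k)=\nabla E_k(\vartheta)+(H+o(1))d_k$ gives $d_k=v_k+o(a)$. Expanding one order further,

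$$0=\nabla E_k(\vartheta)+\big(\nabla^2R(\vartheta)+\nabla^2E_k(\vartheta)\big)d_k+\tfrac12T[d_k]d_k+o(a^2).$$

Average over $k$ and use $\sum_kE_k=0$. With $\bar d=K^{-1}\sum_kd_k$, this yields

$$(H+o(1))\,\bar d=-\frac1K\sum_kA_kv_k+o(ab).$$

The right side is $O(ab)$, and $R(\vartheta+\bar d)-R(\vartheta)=\frac12\bar d^\top(H+o(1))\bar d$. The claim follows. Each step also holds with stochastic orders. $\square$

Let $U\in\mathcal W$ have all entries $1/S$, and let $\mathcal Z$ be the space of $S\times K$ matrices with zero row and column sums. Take $W=U+t(\eta_1,\dots,\eta_K)$, with $(\eta_1,\dots,\eta_K)$ in a bounded subset of $\mathcal Z$. For $R_k=\Lambda_k$ we have $v_k=t\psi(\eta_k)$ and $A_k=tM(\eta_k)$. Hence, uniformly on that subset,

$$\Delta=\frac{t^4}{2K^2}\Big\|\sum_kQ(\eta_k)\Big\|_{H^{-1}}^2+o(t^4). \tag{3}$$

*Law of the balanced allocation.* Let $\Pi$ be the orthogonal projection onto $\mathcal Z$.

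**Lemma 2.** *For every $\alpha>0$, $W$ has a positive density on $\mathcal W$. The probability that $W$ lies outside a fixed neighborhood of $U$ is at most $Ce^{-c\alpha}$. As $\alpha\to\infty$,*

$$\sqrt\alpha\,(W-U)\xrightarrow{d}\Pi\Xi/S,$$

*where $\Xi$ has independent standard normal entries.*

**Proof.** Sinkhorn's theorem [14] states that a positive matrix has exactly one row-and-column rescaling with prescribed compatible positive margins, and that alternating scaling converges to it. Dirichlet rows are normalized gamma vectors. Thus $W$ is the rescaling of a matrix $\Gamma$ with independent $\mathrm{Gamma}(\alpha,1)$ entries.

Take logarithms entrywise. Two positive matrices are rescalings of each other exactly when their logarithms differ by an element of $\ker\Pi$. Therefore $W\mapsto\Pi\log W$ is a bijection from $\mathcal W$ to $\mathcal Z$, and

$$\Pi\log W=\Pi\log(\Gamma/\alpha).$$

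The derivative of this bijection has quadratic form $\sum_{s,k}\eta_{sk}^2/w_{sk}$ on $\mathcal Z$, so the map is a diffeomorphism. At $U$, the derivative is multiplication by $S$.

The three claims now follow from three properties of $\log(\Gamma_{sk}/\alpha)$. It has a positive density on $\mathbb R$. By the Chernoff bound, it leaves a fixed neighborhood of zero with probability at most $2e^{-c\alpha}$. Multiplied by $\sqrt\alpha$, it converges to $\mathcal N(0,1)$. $\square$

**Proof of Proposition 1.** By A3, there is a ball about $U$ in $\mathcal W$ on which each $\Lambda_k$ has a unique, interior, nondegenerate minimizer. Uniqueness and compactness make this minimizer continuous in $W$, and the implicit function theorem makes it analytic. So $\Delta$ is analytic on the ball.

Choose $\eta$ with zero sum and $Q(\eta)\ne0$. Apply (3) with columns $(\eta,-\eta,0,\dots,0)$. Since $Q(-\eta)=Q(\eta)$, the function $\Delta$ is not identically zero. It is therefore positive almost everywhere on the ball, and Lemma 2 gives both probability bounds. Under A4, the same argument applies on the whole convex set $\mathcal W$. $\square$

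*Absence of cancellation.* The additive constant has two consequences that drive the next proof: the residual has a zero, and one diagonal entry of $M$ vanishes identically.

**Proof of Theorem 1.** Correct specification implies $\Delta=0$ by [1, Proposition 1]. By our Proposition 1, it remains to assume $r\not\equiv0$ and prove the statement about $Q$. We treat (a) and (c) first.

*Step 1: a point where exponential weights concentrate.* We claim that some $x_0\in\mathcal X$ satisfies (2) and uniquely maximizes $\beta_0^\top\Phi$ on $\mathcal X$ for some $\beta_0$.

In case (a), stationarity in $\theta_1$ gives $\mathbb Er=0$. Since $r$ is continuous and $\mathcal X$ is connected, $r(x_0)=0$ at some point. Take $\beta_0=(2x_0,-1)$, for which $\beta_0^\top\Phi(x)=\|x_0\|^2-\|x-x_0\|^2$.

In case (c), the claim is the hypothesis. It holds for affine $f$ because then $J=0$, and any point of $\mathcal X$ of maximal norm is exposed.

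For continuous $F$, define

$$\langle F\rangle_\beta=\frac{\mathbb E[F(X)e^{\beta^\top\Phi(X)}]}{\mathbb E[e^{\beta^\top\Phi(X)}]}.$$

This function is analytic in $\beta$, and $\langle F\rangle_{t\beta_0}\to F(x_0)$ as $t\to\infty$. If it vanishes on a nonempty open set, it vanishes for all $\beta$. Uniqueness of Laplace transforms then gives $F\equiv0$ on $\mathcal X$.

*Step 2: normalization.* By A2, $\partial_{\theta_1}f\equiv1$ and $\partial_{\theta_1}^2\Lambda\equiv1$. Hence $\varphi_1=1$, $H_{11}=1$ and $J_{11}=0$.

Choose a matrix $\Omega$ with $\Omega^\top H\Omega=I$ whose first column is the first coordinate vector. This change of basis replaces $\varphi,J,M,\psi,Q$ by $\Omega^\top\varphi$, $\Omega^\top J\Omega$, $\Omega^\top M\Omega$, $\Omega^{-1}\psi$, $\Omega^\top Q$. It preserves (2) and the three identities above. We may thus assume

$$H=I,\qquad\varphi=\begin{pmatrix}1\\ \tilde\varphi\end{pmatrix},\qquad\psi=\begin{pmatrix}r\\ r\tilde\varphi\end{pmatrix},\qquad M=\begin{pmatrix}0&\mu^\top\\ \mu&\tilde M\end{pmatrix}.$$

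By (1), $\mu=\tilde\varphi$ wherever $r=0$.

*Step 3: the weighted product is not identically zero.* Suppose that

$$\langle M\rangle_\beta\langle\psi\rangle_\beta=0\quad\text{for all }\beta. \tag{4}$$

The eigenvalues of $\varphi\varphi^\top-I$ are $\|\tilde\varphi\|^2$ and $-1$. We distinguish two cases.

If $\|\tilde\varphi(x_0)\|^2\ge\frac12$, then (2) makes $M(x_0)$ invertible. By Step 1, $\langle M\rangle_\beta$ is invertible on a nonempty open set. There (4) forces $\langle\psi\rangle_\beta=0$. Hence $r\equiv0$, a contradiction.

If $\|\tilde\varphi(x_0)\|^2<\frac12$, then (2) makes $\tilde M(x_0)$ negative definite. So $\langle\tilde M\rangle_\beta$ is negative definite on a nonempty open set. In blocks, (4) reads

$$\langle\mu\rangle_\beta^\top\langle r\tilde\varphi\rangle_\beta=0,\qquad\langle\mu\rangle_\beta\langle r\rangle_\beta+\langle\tilde M\rangle_\beta\langle r\tilde\varphi\rangle_\beta=0.$$

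Multiply the second equation on the left by $\langle r\tilde\varphi\rangle_\beta^\top$ and use the first. On the open set, definiteness gives $\langle r\tilde\varphi\rangle_\beta=0$, and then $\langle\mu\rangle_\beta\langle r\rangle_\beta=0$. Since $r\not\equiv0$, the factor $\langle r\rangle_\beta$ is nonzero on a nonempty open subset. It follows that

$$r\tilde\varphi\equiv0\qquad\text{and}\qquad\mu\equiv0.$$

The first identity gives $\tilde\varphi=0$ where $r\ne0$, and the second gives $\tilde\varphi=0$ where $r=0$. Thus $G$ has rank one, contrary to $p\ge2$ and A3.

So (4) fails. By analyticity, $\langle M\rangle_\beta\langle\psi\rangle_\beta\ne0$ for almost every $\beta$.

*Step 4: passage to finitely many strata.* Fix such a $\beta\ne0$. The score has no atoms, since it is a nonconstant polynomial and $X$ has a density. The bounded function $\omega=e^{g(X)}$ of the score satisfies

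$$\mathbb E[M\omega]\,\mathbb E[\psi\omega]\ne0. \tag{5}$$

In case (b), $X$ is itself a function of the score whenever $\beta\ne0$. A weight supplied by case (a) is then a bounded function of the score satisfying (5).

In all cases, write $\omega$ as a function of the quantile rank of the score, which is uniform on $[0,1]$. Its piecewise averages over $S$ equal intervals converge to it in $L^2$ as $S\to\infty$. With $\eta_s=\mathbb E_s[\omega]/S$, we therefore have $M(\eta)\to\mathbb E[M\omega]$ and $\psi(\eta)\to\mathbb E[\psi\omega]$. By (5), $Q(\eta)\ne0$ for all large $S$. $\square$

**Proof of Proposition 2.** A small uniform change of $m$ changes $\Lambda$ little in $C^3$. So A3 persists, and $\theta^*,H,T,G_s$ and the coefficients of $Q$ vary continuously. This proves openness.

For density, choose strata $s,s'$ with $G_s\ne G_{s'}$. Let $\mathcal E$ be the finite-dimensional span of the entries of $\nabla_\theta^jf(\cdot,\theta^*)$ for $j=1,2,3$. Consider the linear map

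$$h\mapsto\big(u\mapsto\mathbb E[hu],\ \ u\mapsto\mathbb E_s[hu]-\mathbb E_{s'}[hu]\big)$$

from $C(\mathcal X)$ to $\mathcal E^*\times\mathcal E^*$. It is onto. Otherwise, some $u,u'\in\mathcal E$, not both zero, would satisfy $u+S(\mathbf 1_s-\mathbf 1_{s'})u'=0$ almost surely, where $\mathbf 1_s$ indicates stratum $s$. Each of the analytic functions $u\pm Su'$ would vanish on a set of positive measure, forcing $u=u'=0$.

Replace $m$ by $m+h$, with $h$ small and orthogonal to $\mathcal E$. The first three derivatives of the risk at $\theta^*$ do not change. Hence neither do the minimizer, $H$, $T$ or $J$. By surjectivity, the functional

$$\gamma(u)=\mathbb E_s[(r+h)u]-\mathbb E_{s'}[(r+h)u]$$

ranges over a neighborhood of its original value in $\mathcal E^*$. For $\eta_s=1$, $\eta_{s'}=-1$ and all other entries zero,

$$Q(\eta)=\big(G_s-G_{s'}+\gamma(J)\big)H^{-1}\gamma(\varphi).$$

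This polynomial in $\gamma$ has a nonzero linear part, because the entries of $\varphi$ are linearly independent. It is therefore nonzero for some arbitrarily small $h$. $\square$

*Fluctuations of the empirical partitions.* Let $Z_i=(X_i,\varepsilon_i)$. Write $\hat P_k$ and $\hat P$ for averages over partition $k$ and over the sample, and put $D_k=\hat P_k-\hat P$. Let $\hat F_s$ be the average of $F$ over empirical stratum $s$. Let $I_{sk}$ index the points of that stratum assigned to partition $k$. For integrable $F$,

$$D_kF=(\alpha S)^{-1/2}B_kF+(K/N)^{1/2}C_kF+O_p(1/N), \tag{6}$$

where the remainder is the rounding error and

$$B_kF=\sqrt{\alpha S}\sum_s\Big(w_{sk}-\frac1S\Big)\hat F_s,\qquad C_kF=\sqrt{\frac KN}\sum_s\sum_{i\in I_{sk}}\big(F(Z_i)-\hat F_s\big).$$

**Lemma 3.** *For integrable $F$ and any sequence $\alpha_N$, we have $\hat P_kF-\sum_sw_{sk}F_s\to0$ in probability.*

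*If $F$ is square integrable and vector valued, and $\alpha_N\to\infty$, then $(B_kF)_k$ and $(C_kF)_k$ converge jointly to independent centered Gaussian arrays. Their $(k,l)$ covariance blocks are, respectively,*

$$\Big(\mathbf 1_{k=l}-\frac1K\Big)\frac1S\sum_s(F_s-\mathbb EF)(F_s-\mathbb EF)^\top\quad\text{and}\quad\Big(\mathbf 1_{k=l}-\frac1K\Big)\frac1S\sum_s\mathrm{Cov}_s(F).$$

**Proof.** On the quantile-rank scale, the empirical stratum boundaries converge almost surely to $s/S$. Eventually the empirical and population strata differ only within arbitrarily short intervals about these points. The strong law gives $\hat F_s\to F_s$.

Given the data and $W$, the variable $C_kF$ is centered, with second moment at most $K\hat P\|F\|^2$. This proves the first claim for square-integrable $F$. Truncation and the bound $\hat P_k|F|\le K\hat P|F|$ extend it to integrable $F$.

The limit of $B_kF$ follows from Lemma 2. For $C_kF$, we use the following case of [15, Theorem 5]. Split $n$ fixed vectors uniformly at random into $K$ groups of prescribed sizes, with proportions tending to $1/K$. Suppose that their empirical covariance tends to $\Sigma$ and that their largest squared deviation from the mean is $o(n)$. Then the centered group sums, divided by $\sqrt n$, are asymptotically Gaussian with covariance blocks $K^{-1}(\mathbf 1_{k=l}-1/K)\Sigma$.

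Apply this conditionally on the data and $W$, with $n=N/S$, to the independently shuffled strata. The empirical covariances converge by the first paragraph. Square integrability gives $\max_i\|F(Z_i)\|^2=o(N)$ almost surely. The proportions converge in probability by Lemma 2. Thus the conditional characteristic function of $(C_kF)_k$ converges in probability to the stated nonrandom limit. Since $B_kF$ is determined by the conditioning variables, the limits are independent. $\square$

*Limit laws and exact orders.* We first show that the limits do not degenerate.

**Lemma 4.** *If $Q\not\equiv0$ and $0\le\kappa\le\lambda\le1$, then $\mathcal L_{\lambda,\kappa}$ is almost surely positive and has support $[0,\infty)$.*

**Proof.** The variable is a nonnegative homogeneous quartic polynomial of a Gaussian vector. Both claims follow if the polynomial is not identically zero on the support of that vector. Setting all copies but one to zero, it suffices to show that $Av$ is not identically zero. Note that

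$$\mathrm{Cov}(v'')\succeq H^{-1}\mathbb E[\varepsilon^2\varphi\varphi^\top]H^{-1}\succ0,$$

so $v''$ has support $\mathbb R^p$.

If $\kappa>0$, set $(A'',v'')=0$. Then $Av=\sqrt{\lambda\kappa}\,Q(\xi)/S\not\equiv0$.

If $\kappa=0<\lambda$, the part of $Av$ that is linear in $\xi$ equals $\sqrt{\lambda/S}\,M(\xi)v''$. It is nonzero because $Q\not\equiv0$ forces some $M_s\ne0$.

If $\lambda=0$, suppose $A''v''\equiv0$. Gaussian regression gives $A''=\ell[v'']+A^\circ$, where $\ell$ is a linear map into symmetric matrices and $A^\circ$ is centered and independent of $v''$. Setting $A^\circ=0$ gives $\ell[x]x=0$ for all $x$. Then $A^\circ x=0$ for all $x$, so $A^\circ=0$.

The trilinear form $z^\top\ell[x]y$ is now antisymmetric in $(x,y)$ and symmetric in $(y,z)$. Any such form vanishes, so $A''=0$. This means that $M^\sharp$ is almost surely constant on each stratum. Its conditional variance given $X$ is then zero, which forces $J=0$ by A1. Hence $\varphi\varphi^\top$, and in particular its first column $\varphi$, is constant on a set of positive measure. By analyticity $\varphi$ is constant, contradicting $p\ge2$ and $G\succ0$. $\square$

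**Proof of Theorem 2.** The $\theta$-derivatives of the loss of orders one to four are bounded by $C(1+|\varepsilon|)$, uniformly in $\theta$ and $N$. Up to a term free of $\theta$, the loss is affine in $\delta_N$. Lemma 3 and a finite-net argument therefore give, up to additive constants,

$$L_k-\Lambda_k\to0\quad\text{in }C^3(\Theta),\text{ in probability}. \tag{7}$$

Put $\chi=\varepsilon H^{-1}\varphi$. The strata and partitions do not use the responses. Conditioning on the covariates and the allocation gives

$$\hat\chi_s=O_p(N^{-1/2}),\qquad\hat P_k\chi=O_p(N^{-1/2}). \tag{8}$$

*Part (ii).* Since $W\to U$, (7) shows that $L_k\to\Lambda$. We apply Lemma 1 with $R_k=L_k$. The pooled gradient at $\theta^*$ is an average of centered i.i.d. variables, so it is $O_p(N^{-1/2})=O_p(a)$. Direct differentiation gives

$$v_k=\delta_ND_k\psi+D_k\chi,\qquad A_k=D_k\big[\varphi\varphi^\top+(\delta_Nh+\varepsilon)J\big].$$

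By (8), $B_k\chi=O_p(N^{-1/2})$, so its contribution to (6) is $o_p(a)$. In both regimes $r=(\lim\delta_N)h$. Thus (6) yields

$$\frac{v_k}{a}=\sqrt\kappa\,B_k\psi+\sqrt{1-\kappa}\,C_k\psi^\sharp+o_p(1),$$

$$\frac{A_k}{b}=\sqrt\lambda\,B_kM^\sharp+\sqrt{1-\lambda}\,C_kM^\sharp+o_p(1).$$

As $a\le b\to0$, the hypotheses of Lemma 1 hold.

We have $M_s^\sharp=M_s$. By Lemma 3, the array $(A_k/b,v_k/a)_k$ converges to a centered Gaussian array whose covariance is $I-K^{-1}\mathbf 1\mathbf 1^\top$ tensored with that of $(A,v)$. This array can be written as $\big(\sum_jO_{kj}(A^{(j)},v^{(j)})\big)_k$, where the $K-1$ columns of $O$ form an orthonormal basis of $\mathbf 1^\perp$. Since $O^\top O=I$,

$$\frac1{ab}\sum_kA_kv_k\xrightarrow{d}\sum_{j=1}^{K-1}A^{(j)}v^{(j)}.$$

Finally, $\delta_N\le1$ gives $\kappa\le\lambda$. Lemmas 1 and 4 complete this part.

*Part (iii).* Combine (3), with $t=\alpha^{-1/2}$, with Lemma 2 and the same orthogonal representation.

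*Part (i).* It suffices to show that every subsequence has a further subsequence on which the claim holds. If $\alpha_N\to\infty$ along a subsequence, extract limits $\lambda,\kappa$ and use (ii). Otherwise we may assume $\alpha_N\to\alpha\in(0,\infty)$. Couple the gamma variables through their quantile functions, independently of the data and shuffles. The allocations then converge almost surely to a matrix $W$ with the law of Lemma 2. We condition on the allocations.

Under fixed misspecification, (7) and A4 give $\Delta_N\to\Delta(W)$ in probability. This limit is almost surely positive by Proposition 1, and $ab$ has a positive limit.

Under vanishing misspecification, each limiting local risk equals $\frac12\sum_sw_{sk}\mathbb E_s(f(X,\theta)-f(X,\theta^*))^2$ plus a constant. Its unique minimizer is $\theta^*$, with Hessian $H_k=H+M(w_k)\succ0$. Put

$$y_k=\hat P_k(\delta_N\psi+\chi)=\delta_N\psi(w_k)+\hat P_k\chi+o_p(a).$$

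Stationarity gives $\hat\theta_k-\theta^*=H_k^{-1}Hy_k+o_p(a)$ and $\hat\theta-\theta^*=K^{-1}\sum_ky_k+o_p(a)$. Subtracting,

$$\bar\theta-\hat\theta=-\frac{\delta_N}K\sum_kH_k^{-1}Q(w_k)-\frac1K\sum_kH_k^{-1}M(w_k)\hat P_k\chi+o_p(a). \tag{9}$$

The first sum is analytic on $\mathcal W$. Along $U+t(\eta,-\eta,0,\dots,0)$ it equals $2t^2H^{-1}Q(\eta)+O(t^3)$. It is therefore almost surely nonzero, and in particular some $M(w_k)\ne0$.

Given the covariates and partitions, the vectors $\sqrt{N/K}\,\hat P_k\chi$ are independent normalized sums of independent centered variables. By Lemma 3, their covariances converge to $\sum_sw_{sk}\mathbb E_s[\chi\chi^\top]\succ0$. For each $t>0$, their conditional Lindeberg sums have expectation at most

$$K\,\mathbb E\big[\|\chi\|^2\mathbf 1\{\|\chi\|>t\sqrt{N/K}\}\big]\to0.$$

They thus converge to independent nondegenerate Gaussian vectors.

Pass to a subsequence on which $\delta_N/a$ and $N^{-1/2}/a$ converge. Their limits are not both zero. By (9), $(\bar\theta-\hat\theta)/a$ converges either to a nonzero constant or to a Gaussian vector with nonzero covariance. In both cases the limit is almost surely nonzero. Hence

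$$\Delta_N=\tfrac12(\bar\theta-\hat\theta)^\top(H+o_p(1))(\bar\theta-\hat\theta)\asymp_pa^2.$$

Since $b$ has a positive limit, the claim follows. $\square$

**Proof of Corollary 1.** If $\alpha_N=o(N)$, take $t_N=\alpha_N^{-3/2}N^{-1/2}$. Then $1/(\alpha_NN)\ll t_N\ll\alpha_N^{-2}$, and Theorem 2(i) applies to each candidate.

Otherwise, pass to a subsequence on which $N/\alpha_N$ has a finite limit and $N^2t_N\to t\in[0,\infty]$. By Theorem 2(ii), each candidate's $N^2\Delta_N$ has a limit law with support $[0,\infty)$. If $t<\infty$, a correct candidate is rejected with probability bounded away from zero. If $t=\infty$, a misspecified candidate is accepted with probability tending to one. $\square$

*Worked examples.* Let $X$ be uniform on $[0,1]$, with $m(x)=x^2$, $f=\theta_1+\theta_2x$, $g(x)=x$ and $S=K=2$. Write the columns of $W$ as $\frac12(1\mp\tau,1\pm\tau)$. The two local fits differ from the pooled fit by

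$$\pm\frac{\tau\,(x-1/2)}{2(4-3\tau^2)}-\frac{\tau^2}{8(4-3\tau^2)}.$$

The slope changes cancel, but the common shift remains. Thus

$$\Delta=\frac{\tau^4}{128(4-3\tau^2)^2}.$$

In each of the following examples the candidate is misspecified, yet $\Delta=0$ for every $W$.

1. **One coefficient.** For $f=\theta_1$ and nonconstant $m$, the local optimum is the local mean of $Y$. This is the example in [1].
2. **No additive constant.** Take $m=0$ and $f=\sqrt{1+\|\theta-x\|^2}$, with $p=d\ge2$. Here $H=I$ and $G\succ0$, but the local optimum is the local mean of $X$.
3. **Singular $G$.** Take $m=-x$ and $f=\theta_1+\theta_2^2x$. Every local optimum has $\theta_2=0$, and $-\theta_1$ is the local mean of $X$.
4. **Too few strata.** Take $X$ uniform on $[0,1]$, $g(x)=x$, $f=\theta_1+\theta_2x$ and $m=\cos(2\pi Sx)$. On each stratum the target is orthogonal to $1$ and $x$, so every local optimum is zero.

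*Scope and limitations.* As in the analysis of [1], balancing and minimization are taken to be exact. The asymptotics keep $p$, $S$ and $K$ fixed, and the constants depend on the candidate and the target. The results concern the excess loss of given candidates and do not describe the dynamics of the evolutionary search.
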